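# Exact rates of Gaussian approximation for some quantile processes of U-statistic structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — The uniform quantile process can be coupled with a Brownian bridge with error $n^{-1/2}\log n$. We show that this can fail for U-quantiles of i.i.d. data, however the Gaussian process is chosen. For a piecewise linear kernel of degree two and uniform data, the smallest possible uniform error has order $n^{-1/4}(\log n)^{1/2}$ in probability. For the kernel $x+y$ and Beta$(a,b)$ data with $a\le b<1/2$, it has order $n^{-1/4-b/2}(\log n)^{1/2}$ on the levels $I\cup(I+1)$, where $I\subset(0,1)$ is a compact interval. In this example the normalized Bahadur remainder has order $n^{-1/4-a/2}(\log n)^{1/2}$, and the error $n^{-1/2}\log n$ is attainable on each of the two intervals separately.

Key-words: U-quantiles, Hodges–Lehmann kernel, Gaussian approximation, lower bounds.

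RÉSUMÉ. — Nous montrons que l'approximation de Csörgő et Révész ne s'étend pas en général aux U-quantiles. Pour deux noyaux de degré deux et certaines lois des observations, nous déterminons l'ordre exact de la meilleure approximation gaussienne.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be i.i.d. real random variables and $g$ a symmetric measurable kernel of degree two. Write $\mu$ for the distribution function of $g(X_1,X_2)$, and $\mu_n$ for the empirical distribution function of the values $g(X_i,X_j)$, $i<j\le n$. The corresponding empirical and quantile processes are

$$\alpha_n(t)=\sqrt n\,(\mu_n(t)-\mu(t)),\qquad Q_n(t)=\sqrt n\,\mu'(t)\bigl(t-\mu_n^{-1}(\mu(t))\bigr).$$

Thus $Q_n$ is indexed by the level $t=\mu^{-1}(p)$.

Dehling, Denker and Philipp [8] approximated $\alpha_n$ by a Gaussian process with error $O(n^{-\lambda})$, $\lambda=1/2400$. They pointed out that their theorem applies to quantiles, and they gave a Bahadur representation by which $Q_n(t)-\alpha_n(t)=O(n^{-1/4}(\log n)^{3/4})$ a.s. for fixed $t$. This remainder was studied further by Choudhury and Serfling [3] and Arcones [1]. Wendler [13] proved an invariance principle for $Q_n$, also for dependent data, by passing through $\alpha_n$.

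Such an argument cannot give an error smaller than $Q_n-\alpha_n$. For ordinary sample quantiles this is a defect of the method only. In the uniform case $\sup|Q_n-\alpha_n|$ has order $n^{-1/4}(\log n)^{1/2}$ (Kiefer [10]), but Csörgő and Révész [5] constructed other Brownian bridges within $n^{-1/2}\log n$ of $Q_n$. Deheuvels' lower bound [7] concerns the different problem in which all the bridges come from one Kiefer process. It is therefore natural to ask whether the Csörgő–Révész rate holds for U-quantiles, at least when it holds for $\alpha_n$.

We show that it need not, and we find the exact rate in several examples. In particular, no version of Theorem 1 of [8] for the quantile process can have $\lambda\ge1/4$ for all kernels. The obstruction is that the same observations may drive the local fluctuations of $\alpha_n$ at two different levels. Inverting $\mu_n$ displaces the two patterns by different random amounts, which no Gaussian process can imitate.

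For the kernel $x+y$ the matching upper bound needs a new coupling. It is obtained from a flow which preserves the Gaussian law and solves Burgers' equation up to a small error. Flows and random rotations on Gaussian space go back to Cruzeiro [4] and Üstünel and Zakai [12], and our frequency splitting follows Bony's paraproduct [2].

## 2. NOTATION AND STATEMENT OF RESULTS

Put $h_t(x)=P(g(x,X_2)\le t)$. Let $G$ be the centered Gaussian process with

$$EG(s)G(t)=4\operatorname{Cov}(h_s(X_1),h_t(X_1)).$$

Let $J$ be a finite union of compact intervals of positive length, and let $\|\cdot\|_J$ be the supremum norm on $J$. We use two conditions.

(2.1) The total variation of $x\mapsto h_t(x)$ is bounded uniformly in $t$.

(2.2) $\mu$ has a positive Lipschitz derivative on a finite union $J'$ of compact intervals whose interior contains $J$.

Call a sequence $r_n$ *attainable* on $J$ if, for each $n$, the sample can be coupled with a copy $G_n$ of $G$ so that $\|Q_n-G_n\|_J=O_P(r_n)$. Call it a *lower bound* on $J$ if

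$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}P(\|Q_n-\Gamma_n\|_J\le c\,r_n)=0\tag{2.3}$$

for all separable Gaussian processes $\Gamma_n$ and all couplings. The mean and covariance of $\Gamma_n$ are arbitrary and may depend on $n$. A sequence with both properties is the *exact rate*. Finally, set

$$r_n(c)=n^{-1/4-c/2}(\log n)^{1/2}.$$

THEOREM 1. — Under (2.1) and (2.2), $r_n(0)$ is attainable on $J$.

This cannot be improved. Let the $X_i$ be uniform on $[0,1]$, and let $g(x,y)$ be the length of the longest of the three pieces into which $x$ and $y$ cut $[0,1]$. Then (2.1) and (2.2) hold for $J=[0.4,0.6]$, and $r_n(0)$ is the exact rate on $J$.

The next theorem treats the kernel of the Hodges–Lehmann estimator.

THEOREM 2. — Let $g(x,y)=x+y$, and let $X_1$ have the density

$$f(x)=x^{a-1}(1-x)^{b-1}f_0(x),\qquad 0<x<1,$$

where $0<a\le b$ and $f_0$ is positive and $C^\infty$ on $[0,1]$. Let $J\subset(0,1)\cup(1,2)$.

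*i)* If $b<1/2$ and two points $x_0$, $x_0+1$ are interior to $J$, then the exact rate on $J$ is $r_n(b)$.

*ii)* If $b\ge1/2$, or if $J\cap(J+1)=\emptyset$, then $n^{-1/2}\log n$ is attainable on $J$.

*iii)* If $a<1/2$ and $J$ meets $(0,1)$, then $\|Q_n-\alpha_n\|_J/r_n(a)$ and its reciprocal are both bounded in probability.

*Remark.* — When $a<b<1/2$, the stronger singularity of $f$ governs the Bahadur remainder, while the weaker one governs the rate in *i)*. The coupling inherited from $\alpha_n$ is then suboptimal by a power of $n$. We do not claim that the rate in *ii)* is exact.

Both lower bounds follow from one criterion. Let $W$ be a white noise on $\mathbb R$, jointly Gaussian with $G$. For $i=1,2$ let $H_i\in[1/2,1)$, and let $\rho_i$ be a function with $\rho_i(cy)=c^{H_i-1/2}\rho_i(y)$ for $c>0$. Define

$$Y_i(s)=\int(\rho_i(s-x)-\rho_i(-x))\,W(dx).$$

THEOREM 3. — Assume (2.1) and (2.2). Let $t_1,t_2$ be interior points of $J$ and $\sigma_1,\sigma_2\in\{-1,1\}$. Suppose that the following hold.

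(2.4) The processes $D_i(s)=G(t_i+\sigma_is)-Y_i(s)$ satisfy $E(D_i(s)-D_i(s'))^2=o(|s-s'|^{2H_i})$ as $s,s'\to0$.

(2.5) The function $K(z)=E[(Y_1(z+1)-Y_1(z))Y_2(1)]$ is not identically zero.

(2.6) $G(t_1)$ and $G(t_2)$ are linearly independent.

Then $r_n(\max(H_1,H_2)-1/2)$ is a lower bound on $J$.

From now on $\varepsilon=n^{-1/2}$, and $C$ denotes constants independent of $n$.

## 3. AN INVERSION LEMMA

We use a standard consequence of Dudley's entropy bound. Let $Y$ be a separable centered Gaussian process on a bounded interval, with $E(Y(s)-Y(s'))^2\le\kappa^2|s-s'|^{2H}$ and $1/2\le H\le1$. Then

$$E\sup_{|s-s'|\le\delta}|Y(s)-Y(s')|\le C\kappa\,\delta^H\sqrt{\log(1/\delta)},\qquad\delta\le1/2,\tag{3.1}$$

where $C$ depends only on an upper bound for the length of the interval. Under (2.2) this applies to $G$ on $J'$ with $H=1/2$, because $E(G(t)-G(s))^2\le4|\mu(t)-\mu(s)|$.

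By Hoeffding's decomposition and Theorem 4 of [8], uniformly in $t$,

$$\alpha_n(t)=2\varepsilon\sum_{i\le n}(h_t(X_i)-\mu(t))+O_P(\varepsilon\log n).$$

The uniform empirical process can be coupled with a Brownian bridge with uniform error $O_P(\varepsilon\log n)$ [11]. Under (2.1), integration by parts therefore yields for each $n$ a copy of $G$, again denoted by $G$, such that

$$\|\mu_n-\mu-\varepsilon G\|_{J'}=O_P(\varepsilon^2\log n).\tag{3.2}$$

Approximations of this kind go back to S. Csörgő, Horváth and Serfling [6].

LEMMA 4. — Assume (2.1) and (2.2), and put $\tau_n(t)=\mu_n^{-1}(\mu(t))$.

*i)* Uniformly on $J$,

$$\tau_n(t)=t-\varepsilon G(t)/\mu'(t)+o_P(\varepsilon),\qquad Q_n(t)=G(\tau_n(t))+O_P(\varepsilon\log n).$$

*ii)* Suppose that, uniformly on $J_*\subset J$, a random function $\tau(t)=t+O_P(\varepsilon)$ satisfies

$$\mu(\tau(t))+\varepsilon G(\tau(t))=\mu(t)+O_P(\varepsilon^2\log n).\tag{3.3}$$

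Then $Q_n(t)=G(\tau(t))+O_P(\varepsilon\log n)$ uniformly on $J_*$.

*Proof.* — By (2.2), (3.2) and the monotonicity of $\mu_n$, we have $\tau_n(t)=t+O_P(\varepsilon)$. Since $\mu'$ is Lipschitz,

$$Q_n(t)=\varepsilon^{-1}\bigl(\mu(t)-\mu(\tau_n(t))\bigr)+O_P(\varepsilon).\tag{3.4}$$

Also $\mu_n(\tau_n(t)-)\le\mu(t)\le\mu_n(\tau_n(t))$, and $\mu+\varepsilon G$ is continuous on $J'$. Hence $\tau_n$ satisfies (3.3), and *i)* follows.

For *ii)* let $\delta=M\varepsilon^2\log n$ with $M\ge1$. By (3.1)–(3.3),

$$\pm\bigl(\mu_n(\tau(t)\pm\delta)-\mu(t)\bigr)\ge\Bigl(M\min_{J'}\mu'-\sqrt M\,O_P(1)\Bigr)\varepsilon^2\log n,$$

where the bound in probability does not depend on $M$. For large $M$ the right side is positive with probability close to one. Thus $\tau_n-\tau=O_P(\varepsilon^2\log n)$ on $J_*$. Now use (3.4) and (3.3). ∎

## 4. PROOF OF THEOREM 3

We construct statistics which have a random limit at $Q_n$, but are asymptotically constant at any Gaussian process close to $Q_n$.

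Let $N=\lfloor\varepsilon^{-1/2}\rfloor$. For a function $q$ and a real number $y$, put

$$\Delta_i(q,y)=\varepsilon^{-H_i}\bigl[q(t_i+\sigma_i\varepsilon(y+1))-q(t_i+\sigma_i\varepsilon y)\bigr].$$

For fixed $w\in\mathbb R$ define

$$L_j^w(q)=\Delta_1(q,j+w)+\Delta_2(q,j),\qquad M^w(q)=(2\log N)^{-1/2}\max_{1\le j\le N}L_j^w(q).$$

For large $n$ these involve only points of $J$.

Let $Z_i=-\sigma_iG(t_i)/\mu'(t_i)$. Lemma 4, (2.4) and (3.1) give, uniformly in $|s|\le2\sqrt\varepsilon$,

$$Q_n(t_i+\sigma_is)=G\bigl(t_i+\sigma_i(s+\varepsilon Z_i)\bigr)+o_P(\varepsilon^{H_i}\sqrt{\log n}).\tag{4.1}$$

On windows of length $O(\sqrt\varepsilon)$ about zero, (3.1) applies to $D_i$ with $\kappa=o(1)$. Consequently, uniformly in $j\le N$,

$$L_j^w(Q_n)=\Lambda_j(Z_1+w,Z_2)+o_P(\sqrt{\log n}),\tag{4.2}$$

where

$$\Lambda_j(z_1,z_2)=\sum_{i=1}^2\varepsilon^{-H_i}\bigl[Y_i(\varepsilon(j+z_i+1))-Y_i(\varepsilon(j+z_i))\bigr].$$

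By homogeneity of the $\rho_i$, the law of the field $\Lambda$ does not depend on $n$. For fixed $(z_1,z_2)$ it is a stationary Gaussian sequence with variance $v(z_1-z_2)$, where

$$v(z)=EY_1(1)^2+EY_2(1)^2+2K(z).$$

Its covariances are inner products of an $L^2$ function with its translates, so they tend to zero. In the same way, $K$ is continuous and vanishes at infinity.

A union bound, and Slepian's inequality applied to every $l$-th term with $l$ large, now give

$$(2\log N)^{-1/2}\max_{j\le N}\Lambda_j(z_1,z_2)\to\sqrt{v(z_1-z_2)}\quad\text{in probability}.\tag{4.3}$$

By (3.1) for $Y_1$ and $Y_2$, the left side is asymptotically equicontinuous in $(z_1,z_2)$. So (4.3) holds uniformly on compact sets, and we may insert the tight random arguments of (4.2). This yields

$$M^w(Q_n)-\sqrt{v(Z+w)}\to0\quad\text{in probability},\qquad Z=Z_1-Z_2.\tag{4.4}$$

By (2.6), $Z$ has a nondegenerate normal law.

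The supremum of $|\Lambda_j|$ over a compact set has a law independent of $j$ and $n$. Hence (4.2) also gives

$$\max_{j\le N}P\bigl(|L_j^w(Q_n)|>c\sqrt{\log n}\bigr)\to0\quad\text{for each }c>0.\tag{4.5}$$

Suppose now that (2.3) fails. Along a subsequence there are $\eta>0$, $c_n\to0$ and events $\Omega_n$ with $P(\Omega_n)\ge\eta$ on which

$$\max_{j\le N}|L_j^w(Q_n)-L_j^w(\Gamma_n)|\le4c_n\sqrt{\log n}.\tag{4.6}$$

By (4.5) and (4.6), for each $c>0$ and large $n$, every normal variable $L_j^w(\Gamma_n)$ lies in $[-c\sqrt{\log n},c\sqrt{\log n}]$ with probability at least $\eta/2$. The bound on a normal density forces

$$\max_{j\le N}\operatorname{Var}L_j^w(\Gamma_n)=o(\log n).$$

By the Gaussian Poincaré inequality, the variance of a maximum of jointly normal variables is at most the largest of their variances. Thus $M^w(\Gamma_n)-EM^w(\Gamma_n)\to0$ in probability. The expectations are bounded, by (4.4) and (4.6). After passing to a diagonal subsequence, $M^w(\Gamma_n)$ tends in probability to a constant $m(w)$ for every rational $w$.

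Apply (4.4), (4.6) and the portmanteau theorem to finitely many $w$ at a time. We obtain

$$P\bigl(\sqrt{v(Z+w)}=m(w)\text{ for all rational }w\bigr)\ge\eta.$$

If two different values of $Z$ satisfied these equations, $K$ would be periodic. This is impossible, since $K$ vanishes at infinity and satisfies (2.5). Hence $Z$ has an atom, a contradiction. ∎

## 5. A FLOW PRESERVING THE LAW OF G

In this section we assume the hypotheses of Theorem 2. Let $F$ be the distribution function of $X_1$. Then $h_t(x)=F(t-x)$, so (2.1) holds. The density $\mu'=f*f$ is positive and smooth on $(0,1)\cup(1,2)$. We choose $J'$ in this set, and (2.2) holds.

Let $\bar t$ be the fractional part of $t$. With a white noise $\xi$, the process $G$ can be represented as $G(t)=\xi(k_t)$, where

$$k_t(x)=2\bigl(F(t-x)-\mu(t)\bigr)\sqrt{f(x)},\qquad 0<x<1.\tag{5.1}$$

For $t\in J'$ we have $f(t-x)\le C|x-\bar t|^{c-1}$, where $c=a$ if $t<1$ and $c=b$ if $t>1$. Moreover, $f$ is bounded near $\bar t$. Integration gives, for small $\delta>0$,

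$$\|k_{t+\delta}-k_t\|_2\le\begin{cases}C\delta^{c+1/2},&c<1/2,\\ C\delta\sqrt{\log(1/\delta)},&c\ge1/2.\end{cases}\tag{5.2}$$

PROPOSITION 5. — Let $J_*\subset J$ be compact, with $J_*\cap(J_*+1)=\emptyset$. After enlarging the probability space, there are for each $n$ a copy $G_n$ of $G$ and a random function $\tau$ such that, uniformly on $J$,

$$\tau(t)=t+O_P(\varepsilon),\qquad G_n(t)=G(\tau(t))+O_P(\varepsilon\log n),\tag{5.3}$$

and such that (3.3) holds uniformly on $J_*$.

*Proof.* — Put $\theta=\min(a,1/4)$, $\beta=(1+\theta)/2$ and $\gamma=(1-\theta)/2$. All estimates below are uniform in $t\in J'$.

*Step 1: reduction to finite dimension.* Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ near $\{\bar t:t\in J'\}$. Using independent white noises $\xi_1,\xi_2$, we may write

$$G(t)=\xi_1(\varphi_t)+G^\circ(t),\qquad\varphi_t=\chi k_t,\qquad G^\circ(t)=\xi_2\bigl(\sqrt{1-\chi^2}\,k_t\bigr).$$

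The kernel of $G^\circ$ vanishes near $x=\bar t$, so $G^\circ$ is a smooth process on $J'$. Regard $\varphi_t$ as a function on the circle $\mathbb R/\mathbb Z$. Since $\chi\sqrt f$ is smooth, (5.1) gives

$$|\varphi_t|\le C,\qquad|\partial_x\varphi_t(x)|\le C|x-\bar t|^{\theta-1},\qquad|(\partial_t+\partial_x)\varphi_t|\le C.\tag{5.4}$$

Let $P_0$ be the Fourier projection on the frequencies $|l|\le1$, and let $P_j$, $j\ge1$, be that on $2^{j-1}<|l|\le2^j$. Put $\Pi=P_0+\dots+P_L$, where $n\le2^L<2n$. Let $\mathcal H$ be the range of $\Pi$ in real $L^2$.

By (5.4), $\|\varphi_t(\cdot+\delta)-\varphi_t\|_2\le C\delta^\beta$, and hence

$$\|P_j\varphi_t\|_2\le C2^{-j\beta}.\tag{5.5}$$

Fourier partial sums are uniformly bounded on $L^2$ of the circle with the weight $|x-\bar t|^{2\gamma}$, since $0<\gamma<1/2$ (see [9]). Therefore (5.4) also gives

$$\bigl\||x-\bar t|^\gamma\,\Pi\partial_x\varphi_t\bigr\|_2\le C,\qquad\|\Pi\partial_t\varphi_t\|_1\le C.\tag{5.6}$$

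The second bound follows from the first by the Cauchy–Schwarz inequality and the last part of (5.4).

The projection $\zeta=\Pi\xi_1$ is a standard normal vector in $\mathcal H$. Set

$$\Phi(t)=\langle\varphi_t,\zeta\rangle+G^\circ(t).$$

By (5.5), $G-\Phi$ has variance at most $Cn^{-2\beta}$. By (5.2), both $\Phi$ and $G-\Phi$ satisfy the hypothesis of (3.1) with $H=\theta+1/2$ and $\kappa\le C$. Using a grid of mesh $1/n$, we get

$$\|G-\Phi\|_{J'}=O_P(n^{-\beta}\sqrt{\log n})=o_P(\varepsilon).\tag{5.7}$$

*Step 2: the flow.* Choose a smooth function $\omega$, equal to one near $J_*$, whose support $S$ is interior to $J'$ and satisfies $S\cap(S+1)=\emptyset$. Define a smooth function on the circle by

$$u(x)=\sum_{t\in\{x,\,x+1\}\cap S}\omega(t)\,\Phi(t)/\mu'(t),\qquad0\le x<1.$$

Then

$$u(\bar t)=\Phi(t)/\mu'(t)\quad\text{for }t\text{ near }J_*.\tag{5.8}$$

Let $|u|_\beta$ be the sum of the supremum norm and the $\beta$-Hölder seminorm of $u$. Since $\beta<\theta+1/2$, Kolmogorov's criterion gives $E|u|_\beta^2\le C$.

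Define an operator on $\mathcal H$ by

$$A\varphi=\Pi(u\varphi')+B\varphi,\qquad B\varphi=\sum_{j\le L}\Bigl(\tfrac12P_j+\sum_{i<j}P_i\Bigr)(u'P_j\varphi).$$

We have $\langle B\varphi,\varphi\rangle=\frac12\int u'\varphi^2=-\langle u\varphi',\varphi\rangle$. So $A$ is antisymmetric.

Only the frequencies of $u$ up to $2^{j+1}$ enter the $j$-th term of $B$. In that term we may replace $u$ by a de la Vallée Poussin mean, whose derivative is at most $C2^{j(1-\beta)}|u|_\beta$. By (5.5) and $\beta>1/2$,

$$\|B\Pi\varphi_t\|_2\le C|u|_\beta\sum_j2^{j(1-2\beta)}\le C|u|_\beta.\tag{5.9}$$

Hold $G^\circ$ fixed. In an orthonormal basis of $\mathcal H$, the entries $A_{lk}$ are then affine functions of $\zeta$. Consider the vector field

$$V_k(\zeta)=\sum_lA_{lk}\zeta_l-d_k,\qquad d_k=\sum_l\partial_lA_{lk}.$$

The vector $d$ is deterministic. If $p$ is the standard normal density on $\mathcal H$, antisymmetry gives

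$$\operatorname{div}(pV)=-\sum_{k,l}\partial_k\partial_l(A_{lk}p)=0,\qquad\langle V,\zeta\rangle=-\langle d,\zeta\rangle.$$

By the second identity, the equation $\dot\zeta_s=V(\zeta_s)$, $\zeta_0=\zeta$, has a solution for all $s$. By the first, its flow preserves $p$.

A subscript $s$ will mean that $\zeta$ is replaced by $\zeta_s$. The pair $(\zeta_s,G^\circ)$ has the same law for all $s$ and is independent of $G-\Phi$. Hence

$$G_n=\Phi_\varepsilon+(G-\Phi)$$

is a copy of $G$.

*Step 3: the transport equation.* Define

$$R(t)=\langle\varphi_t,V(\zeta)\rangle+u(\bar t)\Phi'(t),$$

so that

$$\partial_s\Phi_s(t)+u_s(\bar t)\,\partial_t\Phi_s(t)=R_s(t).\tag{5.10}$$

We claim that

$$E\|R\|_{J'}\le C\log n.\tag{5.11}$$

Up to a deterministic term, $R(t)$ equals $\langle\psi_t,\zeta\rangle+u(\bar t)(G^\circ)'(t)$, where

$$\begin{aligned}\psi_t&=A\Pi\varphi_t+u(\bar t)\Pi\partial_t\varphi_t\\&=\Pi\bigl[(u-u(\bar t))\,\Pi\partial_x\varphi_t\bigr]+u(\bar t)\,\Pi(\partial_t+\partial_x)\varphi_t+B\Pi\varphi_t.\end{aligned}$$

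Estimating the three terms by (5.6), (5.4) and (5.9), respectively, we find $\|\psi_t\|_2\le C|u|_\beta$.

Write $\psi_t=T\zeta+e$, where $T$ is a deterministic matrix and $e$ is centered and independent of $\zeta$. Then

$$\operatorname{Var}\langle\psi_t,\zeta\rangle\le2\|T\|_{HS}^2+E\|e\|_2^2\le2E\|\psi_t\|_2^2\le C.$$

Thus $\operatorname{Var}R(t)\le C$.

Gaussian integration by parts gives $EV=0$, so $ER(t)=E[u(\bar t)\Phi'(t)]$. This is bounded, because for $t'\in J'$

$$|E\Phi(t')\Phi'(t)|\le\|\varphi_{t'}\|_\infty\|\Pi\partial_t\varphi_t\|_1+C\le C.$$

So $R(t)$ is a polynomial of degree two in Gaussian variables with bounded second moment. It follows that $E\exp(|R(t)|/C)\le2$.

The $l$-th Fourier coefficient of $\varphi_t$ has first and second $t$-derivatives of size $O(1+l^2)$, as one sees by substituting $y=t-x$. Hence $ER'(t)^2\le n^{C_1}$ for some constant $C_1$ and all $n\ge2$. Take a grid of mesh $n^{-C_1}$ in $J'$. The maximum of $|R|$ on the grid has expectation $O(\log n)$. The oscillation between neighbouring grid points is at most $n^{-C_1/2}\|R'\|_{L^2(J')}$, which has bounded expectation. This proves (5.11).

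*Step 4: characteristics.* Since the laws of $u_s$ and $R_s$ do not depend on $s$,

$$\int_0^\varepsilon\|u_s\|_\infty\,ds=O_P(\varepsilon),\qquad\int_0^\varepsilon\|R_s\|_{J'}\,ds=O_P(\varepsilon\log n).\tag{5.12}$$

For $t\in J$ solve $\dot y_s=u_s(\bar y_s)$ backwards from $y_\varepsilon=t$, and put $\tau(t)=y_0$. By (5.12), $y_s=t+O_P(\varepsilon)$ uniformly in $s\le\varepsilon$ and $t$. With probability tending to one, all these curves stay in $J'$, and those ending in $J_*$ stay where (5.8) holds.

Integrating (5.10) along a curve, and using (5.7) and (5.12), we obtain

$$\Phi_s(y_s)=G(\tau(t))+O_P(\varepsilon\log n)$$

uniformly in $s\le\varepsilon$ and $t\in J$. For $s=\varepsilon$ this gives (5.3). If $t\in J_*$, then $\frac d{ds}\mu(y_s)=\Phi_s(y_s)$ by (5.8), and integration over $[0,\varepsilon]$ gives (3.3). ∎

## 6. PROOF OF THEOREM 1

Lemma 4 *i)* and (3.1) with $H=1/2$ give $\|Q_n-G\|_J=O_P(r_n(0))$. This is the first assertion.

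In the example put $y=\min(x,1-x)$, which is uniform on $(0,1/2)$. The first cut leaves pieces of lengths $y$ and $1-y$. Suppose that $y\le t<1-y$. Then $g\le t$ exactly when the second cut, measured from the same end, falls in $[1-t,y+t]$. As a function of $y$, therefore,

$$h_t=\begin{cases}(y+2t-1)_+\,1\{y\le t\},&1/3<t\le1/2,\\ (y+2t-1)\,1\{y<1-t\}+1\{y\ge1-t\},&1/2<t<1.\end{cases}$$

In these two ranges $\mu(t)$ equals $(3t-1)^2$ and $1-3(1-t)^2$, respectively. Conditions (2.1) and (2.2) follow.

Represent $G(t)$ as $2\sqrt2\int_0^{1/2}(h_t-\mu(t))\,\xi(dy)$, with a white noise $\xi$ on $\mathbb R$. Take $x_0=0.45$, $W(dx)=\xi(x_0+dx)$ and

$$t_1=x_0,\quad t_2=1-x_0,\quad\sigma_1=1,\quad\sigma_2=-1,\quad H_1=H_2=1/2.$$

Both $h_{t_1+s}$ and $h_{t_2-s}$ jump at $y=x_0+s$, and they are otherwise Lipschitz in $s$. So (2.4) holds with

$$\rho_1=2\sqrt2\,(3x_0-1)1_{[0,\infty)},\qquad\rho_2=-2\sqrt2\,x_01_{[0,\infty)}.$$

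Then $K(0)=-8x_0(3x_0-1)\ne0$. On $(0,1-2x_0)$ the function $h_{t_1}-\mu(t_1)$ is a nonzero constant, while $h_{t_2}$ is strictly increasing. This gives (2.6), and Theorem 3 applies. ∎

## 7. PROOF OF THEOREM 2

*Upper bounds.* Proposition 5 and Lemma 4 *ii)* give

$$\|Q_n-G_n\|_{J_*}=O_P(\varepsilon\log n).$$

If $J\cap(J+1)=\emptyset$, take $J_*=J$. Otherwise take $J_*=J\cap(0,1)$. On the remaining set $J\cap(1,2)$ we have

$$Q_n(t)-G_n(t)=G(\tau_n(t))-G(\tau(t))+O_P(\varepsilon\log n),\qquad\tau_n(t)-\tau(t)=O_P(\varepsilon).$$

If $b<1/2$, then (5.2) and (3.1) bound the difference by $O_P(r_n(b))$. If $b\ge1/2$, then (5.2) allows $H=1-1/\log n$ and $\kappa=C\sqrt{\log n}$ in (3.1), which gives $O_P(\varepsilon\log n)$. This proves *ii)* and the upper bound in *i)*.

*The lower bound in i).* Use (5.1) with $\xi$ defined on $\mathbb R$, and put $W(dx)=\xi(x_0+dx)$. Take $t_1=x_0$, $t_2=x_0+1$, $\sigma_1=\sigma_2=1$, $H_1=a+1/2$, $H_2=b+1/2$ and

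$$\rho_1(y)=\frac{2f_0(0)\sqrt{f(x_0)}}a\,y_+^a,\qquad\rho_2(y)=-\frac{2f_0(1)\sqrt{f(x_0)}}b\,(-y)_+^b.$$

Up to a term of $L^2$ norm $O(|s-s'|)$, the kernel of $G(t_i+s)-G(t_i+s')$ is

$$\int_{s'}^s2\sqrt{f(x)}\,f(t_i+r-x)\,dr.$$

The kernel of $Y_i(s)-Y_i(s')$ is $\int_{s'}^s\rho_i'(x_0+r-x)\,dr$.

Let $\eta$ be small and $|s|,|s'|\le\eta/2$. For $|x-x_0|\le\eta$, the two integrands are nonnegative and agree up to a factor $1+O(\eta)$. On $|x-x_0|>\eta$, both kernels have $L^2$ norm at most $C_\eta|s-s'|$; here we use $a,b<1/2$. The difference of the kernels thus has norm at most

$$C\eta|s-s'|^{H_i}+C_\eta|s-s'|,$$

which proves (2.4).

For $-1<z<0$, the kernels of $Y_1(z+1)-Y_1(z)$ and $Y_2(1)$ with respect to $W$ are nonnegative, and both are positive on $(0,z+1)$. Hence $K(z)>0$. On $(x_0,1)$ the function $k_{t_1}/\sqrt f$ is a nonzero constant, while $k_{t_2}/\sqrt f$ is strictly decreasing. So (2.5) and (2.6) hold, and Theorem 3 shows that $r_n(b)$ is a lower bound.

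*Proof of iii).* By (3.2) and Lemma 4,

$$Q_n(t)-\alpha_n(t)=G(\tau_n(t))-G(t)+O_P(\varepsilon\log n).$$

This is $O_P(r_n(a))$ uniformly on $J$, by (5.2) and (3.1).

For the reverse bound choose $t_1\in(0,1)$ interior to $J$. The above proofs of (2.4) and (4.1) for $i=1$ need only $a<1/2$. Hence, uniformly in $j\le N$,

$$(Q_n-\alpha_n)(t_1+\varepsilon j)=Y_1(\varepsilon(j+Z_1))-Y_1(\varepsilon j)+o_P(r_n(a)).$$

By the argument for (4.3) and (4.4), the maximum over $j\le N$ equals

$$\varepsilon^{H_1}\sqrt{2\log N}\,\Bigl(|Z_1|^{H_1}\sqrt{EY_1(1)^2}+o_P(1)\Bigr).$$

Since $Z_1$ is a nondegenerate normal variable, *iii)* follows. ∎
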